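\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title{Keeping Two Nearly Equal Queues Balanced Under Any Delay Through an Unstable Delay Announcement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A service system whose announcements reach customers late can try to compensate by adding a multiple $\delta$ of each queue's velocity to its length. Consider two queues with arrival rate $\lambda$, service rate $\mu$ and logit parameter $\theta$. In the fluid model of Novitzky, Pender, Rand and Wesson, every weight $\delta>2/(\lambda\theta)$ makes the equilibrium linearly unstable for every delay. We ask whether this instability actually separates the queue lengths. For such weights, and for an initial imbalance of any fixed $C^2$ shape outside one hyperplane, we prove that the largest imbalance over all time tends to zero with the initial imbalance if and only if $\delta>1/\mu$. This holds for every fixed delay and arrival rate. The instability makes the arrivals alternate rapidly between the queues, and the alternation suppresses the slow oscillations. In particular, when the delay is too long for any weight to stabilize the equilibrium, the weights that keep a small constant imbalance small are exactly those above $1/\mu$. We also treat two initially equal stochastic queues whose velocity is measured over short windows. If $\delta>2/(\lambda\theta)$ and $\delta\ge1/\mu$, they remain balanced, with high probability, for a time exponential in a power of the system size. The fluid result fails for three or more queues.
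\end{abstract}

\section{Introduction}
Hospitals, amusement parks and transportation networks publish congestion information so that customers can avoid long lines. By the time a customer acts on an announcement, it is often out of date. Many customers then head for a queue that is no longer short, and the queue lengths oscillate. A manager who cannot shorten the lag can still decide what to announce.

The harm done by old information was analyzed by Mitzenmacher \cite{mitz}. Pender et al.\ \cite{prw17} describe it by a fluid model with Multinomial Logit (MNL) choice, in which the equilibrium loses stability at a critical delay. That model is derived from a stochastic queue in \cite{prw20,whitt}, and the size of its oscillations is approximated in \cite{nprw19}. Later work treats unequal queues \cite{dpr}, periodic updates \cite{dp}, and delays that occur after routing \cite{abe}. Oscillations can also be reduced by deliberately degrading the information \cite{metzler} or by randomizing the routing \cite{he}.

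The work closest to ours is that of Novitzky et al.\ \cite{nprw}, who announce the length of each of $N$ queues plus $\delta$ times its velocity. When $\lambda\theta>N\mu$, they find a weight $\delta_{max}$ that maximizes the critical delay $\Delta_{cr}(\delta)$, and the maximum is finite. They also show that for $\delta>N/(\lambda\theta)$ the characteristic equation has infinitely many unstable roots at every delay. They conclude that such weights should never be used, and that velocity information cannot prevent oscillations once the delay exceeds $\Delta_{cr}(\delta_{max})$.

The unstable roots, however, have arbitrarily high frequencies, and a queue barely responds to a rapid oscillation of its arrival rate. This suggests the following question. \emph{When too much velocity information makes the equilibrium unstable, do the queue lengths actually become unbalanced?} We answer it for two queues, which is the setting of the nonlinear analysis in \cite{nprw}. Consider the running example of that paper, $\lambda=10$ and $\mu=\theta=1$. Linear stability requires $\delta<0.2$ and is impossible once the delay exceeds about $0.40$. We show that any $\delta>1$ keeps a sufficiently small constant imbalance small forever, for any given delay.

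The mechanism is related to dither, the classical technique of injecting a fast signal to lower the effective gain of a nonlinearity \cite{zames}. Here nothing is injected, because the instability generates the signal. Square wave solutions of difference equations in continuous time are well known \cite{sharkovsky}, and stable rapid oscillations occur in some retarded equations \cite{ivanov,fiedler}. We need a different kind of statement: a slowly varying perturbation must turn into a rapid and unbiased oscillation before the queue lengths have time to separate. We are not aware of an earlier result of this kind.

\subsection{Contributions of Paper}
The first four results concern two queues with an arbitrary fixed delay.
\begin{itemize}
\item For $\delta>2/(\lambda\theta)$ and $\delta\ge1/\mu$, we show that a state with nearly equal queues and rapidly alternating arrivals persists forever, even under small persistent errors (Theorem \ref{thm:trap}).
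\item For $\delta>\max\{2/(\lambda\theta),1/\mu\}$, we prove that a small initial imbalance of generic $C^2$ shape reaches this state, and that the imbalance stays small throughout (Theorem \ref{thm:main}).
\item We prove that the threshold $1/\mu$ is exact (Theorem \ref{thm:sharp}). For delays beyond $\Delta_{cr}(\delta_{max})$, this identifies all weights that keep a small constant imbalance small (Corollary \ref{cor:all}).
\item For $\delta>2/(\lambda\theta)$ and $\delta\ge1/\mu$, we prove long-lasting balance in a large stochastic system that starts with equal queues and measures velocity by finite differences (Theorem \ref{thm:stoch}).
\item We show that Theorem \ref{thm:main} fails without its genericity condition, and that it fails for three or more queues (Section \ref{sec:limits}).
\end{itemize}

\subsection{Organization of Paper}
Section \ref{sec:model} states the model and two tools. Section \ref{sec:trap} studies the rapidly alternating state, and Section \ref{sec:small} determines when a small imbalance leads to it. Section \ref{sec:stoch} treats the stochastic queue, and Section \ref{sec:concl} concludes. Two proofs that rest on Laguerre polynomials are given in the Appendix.

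\section{The Queueing Model}\label{sec:model}
Customers arrive at rate $\lambda>0$ and choose among $N$ infinite-server queues with service rate $\mu>0$. Their information is $\Delta>0$ time units old. With MNL parameter $\theta>0$ and velocity weight $\delta\ge0$, the model of \cite{nprw} is
\begin{equation}\label{eq:q}
\dot q_i(t)=\lambda\,\frac{\exp\big(-\theta(q_i+\delta\dot q_i)(t-\Delta)\big)}{\sum_{j=1}^N\exp\big(-\theta(q_j+\delta\dot q_j)(t-\Delta)\big)}-\mu q_i(t),\qquad 1\le i\le N.
\end{equation}
We take $N=2$ except in Proposition \ref{prop:N}. We measure time in units of $1/\mu$ and set
\[
x=\frac{\mu}{\lambda}(q_1-q_2),\qquad \tau=\mu\Delta,\qquad k=\frac{\lambda\theta}{N\mu},\qquad b=\frac{\lambda\theta\delta}{N},\qquad g=b-k .
\]
Let $p$ be the probability of joining the first queue minus that of joining the second. Then
\begin{equation}\label{eq:x}
\dot x(t)=p(t)-x(t),\qquad p(t)=-\tanh\big((kx+b\dot x)(t-\tau)\big),
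\end{equation}
and $kx+b\dot x=bp-gx$. The two thresholds of interest are
\[
\delta>\frac{2}{\lambda\theta}\iff b>1,\qquad\qquad \delta>\frac1\mu\iff b>k .
\]
The characteristic equation of the equilibrium $x=0$ is
\begin{equation}\label{eq:char}
z+1+e^{-z\tau}(bz+k)=0 .
\end{equation}
For $b>0$, Rouch\'e's theorem gives roots
\begin{equation}\label{eq:roots}
z_j=\tau^{-1}\big(\log b+(2j+1)\pi i\big)+o(1),\qquad j\to\infty .
\end{equation}
These roots cause the instability when $b>1$.

\paragraph{Initial conditions.} We fix a shape $\phi\in C^2[-\tau,0]$ and write $x^\eps,p^\eps$ for the solution with $x=\eps\phi$ on $[-\tau,0]$, where $\eps>0$. It is constructed one delay interval at a time. The function $x^\eps$ is continuous, while $p^\eps$ may jump at multiples of $\tau$, where we take it to be right-continuous. We say that the queues \emph{stay balanced} for the shape $\phi$ if
\[
\lim_{\eps\to0}\ \sup_{t\ge0}|x^\eps(t)|=0 .
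\]
We call $\phi$ \emph{generic} if
\begin{equation}\label{eq:J}
\J=\dot\phi(0)+\phi(0)+k\phi(-\tau)+b\dot\phi(-\tau)\ne0 .
\end{equation}
This says that the solution of the linearized equation has a corner at time $0$. The constant shape $\phi\equiv1$ is generic, with $\J=1+k$.

\paragraph{Notation.} Constants $C$ may depend on $k,b,\tau,\phi$ and may change from line to line. For a function $f$ on $[0,\infty)$, extended by zero to negative times, let
\[
Kf(t)=\int_0^te^{-(t-s)}f(s)\,ds,\qquad Af(t)=(bf-gKf)(t-\tau),\qquad \|f\|_n=\|f\|_{L^2(0,(n+1)\tau)} .
\]
Thus $K$ turns arrivals into queue lengths, and $A$ turns arrivals into delayed announcements. We will use the elementary bounds
\begin{equation}\label{eq:K}
\|Kf\|_n\le\|f\|_n,\qquad |Kf(t)|\le\|f\|_{L^2(0,t)},\qquad |Kf(t)|\le2\sup_{s\le t}\Big|\int_0^sf\Big| .
\end{equation}
For $t\ge0$ we have $x^\eps=Kp^\eps+\eps\phi(0)e^{-t}$. Hence Equation \eqref{eq:x} becomes
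\begin{equation}\label{eq:p}
p^\eps=\tanh(\eps F-Ap^\eps),\qquad
F(t)=\begin{cases}-(k\phi+b\dot\phi)(t-\tau),&0\le t<\tau,\\ g\,\phi(0)\,e^{-(t-\tau)},&t\ge\tau.\end{cases}
\end{equation}

\subsection{Growth and Saturation of Perturbations}
Our first lemma shows that when $\delta\ge1/\mu$, no error grows faster than the highest frequencies, which gain a factor $b$ per delay. The estimate holds even far from the equilibrium.

\begin{lemma}\label{lem:compare}
Suppose $b\ge k$. Then $\|Af\|_n\le b\|f\|_{n-1}$, where $\|f\|_{-1}=0$. If $f=\tanh(F_0-Af)+r$ and $\tilde f=\tanh(F_0-A\tilde f)+\tilde r$, where all functions are locally square integrable, then
\[
\|f-\tilde f\|_n\le\sum_{j=0}^nb^{\,n-j}\|r-\tilde r\|_j .
\]
\end{lemma}
\begin{proof}
Put $u=Kf$, so that $f=\dot u+u$ and $u(0)=0$. Expanding the square gives
\[
\int_0^t(bf-gu)^2=b^2\int_0^tf^2-(b^2-k^2)\int_0^tu^2-bg\,u(t)^2\le b^2\int_0^tf^2 .
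\]
This is the first claim. Since $\tanh$ is $1$-Lipschitz, $\|f-\tilde f\|_n\le b\|f-\tilde f\|_{n-1}+\|r-\tilde r\|_n$, and we iterate.
\end{proof}

If the queue lengths were held equal, Equation \eqref{eq:x} would reduce to $p(t)=-T(p(t-\tau))$ with $T(u)=\tanh(bu)$. For $b>1$, let $a$ be the positive fixed point of $T$ and let $\kappa=1-a^2$. Strict concavity of $T$ on $[0,\infty)$ gives
\begin{equation}\label{eq:kappa}
\kappa b=T'(a)<1 .
\end{equation}
The passage from $0$ to $\pm a$ is described by the classical Poincar\'e function of $T$.

\begin{lemma}\label{lem:Phi}
Suppose $b>1$. The iterates $\Phi_n(u)=T^n(u/b^n)$ converge locally uniformly to an odd, nondecreasing, $1$-Lipschitz function $\Phi$ with
\[
\Phi(bu)=T(\Phi(u)),\qquad |\Phi(u)-u|\le C\min\{|u|,|u|^3\} .
\]
Moreover, there is $\beta>0$ such that $0\le a-\Phi(u)\le Cu^{-\beta}$ for $u>0$.
\end{lemma}
\begin{proof}
Each $\Phi_n$ is odd, nondecreasing and $1$-Lipschitz, and $\Phi_0(u)=u$. Since $\Phi_{n+1}(u)=T^n(\tanh(u/b^n))$, we have $|\Phi_{n+1}(u)-\Phi_n(u)|\le b^{-2n}|u|^3/3$. This gives the convergence and the bound on $\Phi(u)-u$. The functional equation follows from $\Phi_{n+1}(bu)=T(\Phi_n(u))$. Finally $\Phi(1)>0$, so $\Phi(b^n)=T^n(\Phi(1))$ tends to $a$, at a geometric rate by \eqref{eq:kappa}. Monotonicity of $\Phi$ gives the last claim.
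\end{proof}

\section{Achieving Balance Through Rapid Alternation}\label{sec:trap}
Suppose that $p$ switches rapidly between $a$ and $-a$, spending equal time at each value. The queue lengths then stay nearly equal, and the choice function operates where its slope is $\kappa$ instead of $1$. Slow perturbations therefore see the model \eqref{eq:q} with $\theta$ replaced by $\kappa\theta$. If $k\le b$, then $\kappa k\le\kappa b<1$, which is the region where \cite{nprw} finds stability for all delays.

The next result makes this precise. It allows small errors in both equations, and a small set of times at which $p$ is far from $\pm a$.

\begin{theorem}\label{thm:trap}
Suppose $b>1$ and $b\ge k$. There are $C,\eta_0>0$ with the following property. Let $0<\eta\le\eta_0$ and $\tau\le t_*\le\infty$. Let $x,p$ be measurable functions on $[0,t_*)$ with $|p|\le1$ and
\begin{gather}
|x-Kp|\le\eta\ \text{ on }[0,t_*),\qquad \big|p(t)+\tanh\big((bp-gx)(t-\tau)\big)\big|\le\eta\ \text{ on }[\tau,t_*),\label{eq:approx}\\
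|x|\le\eta\ \text{ on }[0,\tau),\qquad \int_0^\tau\big||p|-a\big|\le\eta^2 .\label{eq:entry}
\end{gather}
Then $|x|\le C\eta$ on $[0,t_*)$, and $\int_{n\tau}^{(n+1)\tau}\big||p|-a\big|\le C\eta$ whenever $(n+1)\tau\le t_*$.
\end{theorem}
\begin{proof}
We first show that for every $t_1$ and every bounded function $\xi$ on $[0,t_1)$,
\begin{equation}\label{eq:bibo}
\sup_{[0,t_1)}|\xi|\le C\sup_{[0,t_1)}|\xi+\kappa A\xi|,
\end{equation}
with $C$ independent of $t_1$. By \eqref{eq:kappa}, the operator $D\xi=\xi+\kappa b\,\xi(\cdot-\tau)$ is inverted by a geometric series of shifts. Hence $D^{-1}(\xi+\kappa A\xi)=\xi+w*\xi$ for a kernel $w\in L^1(0,\infty)$, whose Laplace transform satisfies
\[
1+\hat w(z)=\frac{1+\kappa e^{-z\tau}(bz+k)/(z+1)}{1+\kappa be^{-z\tau}} .
\]
For $\operatorname{Re}z\ge0$ we have $|bz+k|\le b|z+1|$, so $1+\hat w(z)\ne0$. The Paley--Wiener theorem \cite[Chapter 2, Theorem 4.1]{gls} states that an integrable kernel with this property has an integrable resolvent. This proves \eqref{eq:bibo}.

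Let $\chi\in\{1,-1\}$ be the sign of $p$ on $[0,\tau)$, extended by $\chi(t+\tau)=-\chi(t)$. On $[0,\tau)$ we have $|Kp|\le2\eta$ and $\int_0^sp=Kp(s)+\int_0^sKp$. Together with \eqref{eq:entry}, this gives $|\int_0^s\chi|\le C\eta$ for $s\le\tau$. Antiperiodicity extends the bound to all $s$, so $|K\chi|\le C\eta$ by \eqref{eq:K}.

Let $B$ be the $\tau$-periodic extension of the set $\{t\in[0,\tau):|p(t)-a\chi(t)|>\eta\}$. It has measure at most $\eta$ in each period, so $K\mathbf 1_B\le\eta/(1-e^{-\tau})$. Define $\xi$, one delay interval at a time, by
\[
\xi=p-a\chi\ \text{ off }B,\qquad \xi=-\kappa A\xi\ \text{ on }B .
\]
Let $m_n$ be the supremum of $|\xi|$ on $[0,(n+1)\tau)\cap[0,t_*)$. Then $m_0\le\eta$.

Suppose $m_{n-1}\le1$. Before time $n\tau$, the function $p-a\chi-\xi$ vanishes off $B$ and is bounded by $3$. Therefore
\begin{equation}\label{eq:xKxi}
x(t)=K\xi(t)+O(\eta),\qquad t<n\tau .
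\end{equation}
For $t\notin B$ with $\tau\le t<(n+1)\tau$, it follows that
\[
(bp-gx)(t-\tau)=-ba\chi(t)+A\xi(t)+O(\eta).
\]
We insert this in \eqref{eq:approx} and expand $\tanh$ at $\pm ba$, where its value is $\pm a$ and its slope is $\kappa$. The result is $|\xi+\kappa A\xi|\le C(\eta+m_{n-1}^2)$. The same bound holds on $B$ and on $[0,\tau)$ by the definition of $\xi$. Now \eqref{eq:bibo} gives
\[
m_n\le C_1(\eta+m_{n-1}^2),
\]
with $C_1\ge1$ independent of $n$. If $\eta\le1/(4C_1^2)$, induction yields $m_n\le2C_1\eta\le1$ for all $n$. The two conclusions follow from \eqref{eq:xKxi} and the bound on the measure of $B$.
\end{proof}

\section{Impact of Velocity Information on a Small Imbalance}\label{sec:small}
We now determine when the system reaches the alternating state by itself. Let $P$ solve the linearization of Equation \eqref{eq:p},
\begin{equation}\label{eq:P}
P=F-AP .
\end{equation}

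\subsection{Weights Above the Mean Service Time}
When $b>k$, the corner at time $0$ spreads into an oscillation whose frequency on the $n$-th delay interval is of order $\sqrt n$. To normalize its size, put
\[
G_n=b^n(n+n_0)^{-1/4},\qquad U_n(s)=\frac{(-1)^nP(n\tau+s)}{G_n},\qquad 0<s<\tau .
\]
Here $b>1$, and $n_0\ge1$ is fixed so large that $G_n$ is increasing. Note that
\begin{equation}\label{eq:G}
G_{n+1}\le bG_n,\qquad G_{n-i}\le b^{-i}(i+1)^{1/4}G_n\quad(0\le i\le n).
\end{equation}
A rapid oscillation with mean zero can acquire a nonzero mean when it saturates. The next result rules this out, because it shows that every odd Lipschitz function of $U_n$ averages to zero.

\begin{proposition}\label{prop:linear}
Suppose $b>\max\{1,k\}$ and $\phi$ is generic. Then the following hold.
\begin{enumerate}
\item[(a)] $|U_n(s)|\le Cs^{-1/4}$ for all $n$ and $s$.
\item[(b)] Let $\omega_n$ be the supremum of $|\int_0^{s_0}H(U_n(s))\,ds|$ over all $s_0\in[0,\tau]$ and all odd $1$-Lipschitz functions $H$. Then $\omega_n\to0$.
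\item[(c)] If $s$ is uniform on $(0,\tau)$, then $U_n(s)$ converges in distribution to a random variable $U$ with $\Prob(U=0)=0$.
\end{enumerate}
\end{proposition}
\begin{proof}
The proof is given in Appendix \ref{app:linear}.
\end{proof}

This leads to our main result.

\begin{theorem}\label{thm:main}
Let $N=2$ and $\delta>\max\{2/(\lambda\theta),1/\mu\}$. For every delay $\Delta>0$ and every generic shape $\phi\in C^2$, the queues stay balanced. The choice probabilities, in contrast, leave the equilibrium:
\[
\lim_{\eps\to0}\ \limsup_{n\to\infty}\int_{n\tau}^{(n+1)\tau}\big||p^\eps|-a\big|=0 .
\]
\end{theorem}
\begin{proof}
We compare $p^\eps$ with $\tilde p=\Phi(\eps P)$, whose residual in Equation \eqref{eq:p} is
\[
r=\tilde p-\tanh(\eps F-A\tilde p).
\]

\paragraph{Step 1: Averaging.} Let $H$ be odd and $1$-Lipschitz. The function $u\mapsto H(cu)/c$ has the same properties for every $c>0$. Thus Proposition \ref{prop:linear}(b) and \eqref{eq:K} give
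\[
\big|K[H(\eps P)](t)\big|\le2\eps\sum_{i\le j}G_i\omega_i,\qquad t\le(j+1)\tau .
\]
By \eqref{eq:G} and dominated convergence, the sum is $o(G_j)$. Summing squares over the delay intervals and using \eqref{eq:G} again, we obtain a sequence $\omega_j'\to0$, independent of $\eps$ and $H$, such that
\begin{equation}\label{eq:avg}
\sup_{t\le(j+1)\tau}\big|K[H(\eps P)](t)\big|+\big\|K[H(\eps P)]\big\|_j\le\eps G_j\omega_j' .
\end{equation}

\paragraph{Step 2: Two bounds on the residual.} By Equation \eqref{eq:P},
\[
r=\big[\Phi(\eps P)-\tanh(\eps P)\big]+\big[\tanh(\eps F-A(\eps P))-\tanh(\eps F-A\tilde p)\big].
\]
Both $\Phi(u)$ and $\tanh u$ differ from $u$ by at most $C|u|^{3/2}$. Since $s^{-3/4}$ is integrable, Lemma \ref{lem:compare}, Proposition \ref{prop:linear}(a) and \eqref{eq:G} give
\begin{equation}\label{eq:r1}
\|r\|_j\le C\big\||\eps P|^{3/2}\big\|_j\le C(\eps G_j)^{3/2}.
\end{equation}
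For the second bound, Lemma \ref{lem:Phi} gives $\Phi(-b\eps P(t-\tau))=\tanh(-b\tilde p(t-\tau))$. Comparing both terms in the definition of $r$ with this common value, we find
\[
|r(t)|\le2\eps|F(t)|+g|K(\eps P)(t-\tau)|+g|K\tilde p(t-\tau)| .
\]
As $F\in L^2(0,\infty)$, it follows from \eqref{eq:avg} that
\begin{equation}\label{eq:r2}
\|r\|_j\le C\eps+C\eps G_j\omega_j' .
\end{equation}

\paragraph{Step 3: Following the solution to saturation.} Fix $R>1$, and let $n=n(\eps)$ be the first index with $\eps G_n\ge R$. As $\eps\to0$, we have $n\to\infty$ and $\eps G_n\le bR$. Lemma \ref{lem:compare} gives
\[
\|p^\eps-\tilde p\|_n\le\sum_{i=0}^nb^i\|r\|_{n-i}.
\]
For fixed $i$, the $i$-th term tends to zero by \eqref{eq:r2}. By \eqref{eq:r1} and \eqref{eq:G}, it is at most $CR^{3/2}b^{-i/2}(i+1)^{3/8}$, which is summable. Hence $\|p^\eps-\tilde p\|_n\to0$. Since
\[
x^\eps=\eps\phi(0)e^{-t}+K\tilde p+K(p^\eps-\tilde p),
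\]
the bounds \eqref{eq:K} and \eqref{eq:avg} imply
\begin{equation}\label{eq:early}
\sup_{0\le t\le(n+1)\tau}|x^\eps(t)|\to0 .
\end{equation}
Moreover $\Phi(R|U_n(s)|)\le|\tilde p(n\tau+s)|\le a$, so Proposition \ref{prop:linear}(c) gives
\begin{equation}\label{eq:polar}
\limsup_{\eps\to0}\int_{n\tau}^{(n+1)\tau}\big||p^\eps|-a\big|\le\tau\,\E\big[a-\Phi(R|U|)\big].
\end{equation}

\paragraph{Step 4: All later times.} Let $0<\eta\le\eta_0$. Since $U\ne0$ almost surely, we can choose $R$ so that the right side of \eqref{eq:polar} is less than $\eta^2$. Move the time origin to $n\tau$. The second error in \eqref{eq:approx} is then zero, and the first is $e^{-t}|x^\eps(n\tau)|$. By \eqref{eq:early} and \eqref{eq:polar}, Theorem \ref{thm:trap} applies with $t_*=\infty$ for all small $\eps$. Since $\eta$ is arbitrary, both claims follow.
\end{proof}

\subsection{Weights at or Below the Mean Service Time}
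When $1<b<k$, the unstable modes of finite frequency grow faster than the limiting factor $b$ per delay. They reach a fixed size before any rapid alternation develops. We prove this by a standard invariant cone argument, and treat $b=k$ directly.

\begin{theorem}\label{thm:sharp}
Suppose that either
\begin{enumerate}
\item[(i)] $1<b\le k$ and $\phi$ is generic, or
\item[(ii)] $0\le b\le1$, $\phi\equiv1$, and Equation \eqref{eq:char} has a root with positive real part.
\end{enumerate}
Then $\liminf_{\eps\to0}\sup_{t\ge0}|x^\eps(t)|>0$.
\end{theorem}
\begin{proof}
We consider two cases.

\paragraph{Case 1: $b=k>1$.} Here $g=0$, so $p^\eps(n\tau+s)=(-1)^n\Phi_{n+1}(\eps b^nF(s))$ for $0\le s<\tau$. Also $\J=-F(0)-F(\tau^-)/b$, so $F$ does not vanish identically on $[0,\tau)$. Choose $n$ with $\eps b^n\in[1,b)$. Every sequence $\eps\to0$ has a subsequence along which $(-1)^np^\eps(n\tau+\cdot)$ converges uniformly to $\Phi(cF)$ for some $c\ge1$. This limit has a nonzero integral over some subinterval. Since $p^\eps=\dot x^\eps+x^\eps$, the supremum of $|x^\eps|$ cannot tend to zero along the subsequence.

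\paragraph{Case 2: All other parameters.} Let $x_n=x^\eps(n\tau+\cdot)\in C[-\tau,0]$, and let $\pi_n$ be the supremum of $|\dot x^\eps+x^\eps|$ on $[(n-1)\tau,n\tau)$. The linearized equation can be written as
\[
\Big(\frac d{dt}+1\Big)\big(x(t)+bx(t-\tau)\big)=g\,x(t-\tau).
\]
Its time-$\tau$ map on $C[-\tau,0]$ is therefore
\[
(\mathcal M\psi)(s)=-b\psi(s)+e^{-(s+\tau)}\big(\psi(0)+b\psi(-\tau)\big)+g\int_{-\tau}^se^{-(s-u)}\psi(u)\,du .
\]
Since $|\tanh y-y|\le|y|^3/3$ and $|\tanh y|\le|y|$, the nonlinear solution satisfies
\begin{equation}\label{eq:map}
\|x_{n+1}-\mathcal Mx_n\|_\infty\le C(\pi_n+\|x_n\|_\infty)^3,\qquad \pi_{n+1}\le b\pi_n+|g|\,\|x_n\|_\infty .
\end{equation}
For a root $z$ of Equation \eqref{eq:char}, define
\[
\mathcal L_z\psi=\psi(0)+b\psi(-\tau)-(bz+k)\int_{-\tau}^0e^{-z(s+\tau)}\psi(s)\,ds .
\]
Differentiating along the linearized equation shows that $\mathcal L_z\mathcal M=e^{z\tau}\mathcal L_z$.

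We claim that some root satisfies $|e^{z\tau}|>\max\{1,b\}$ and $\mathcal L_z\phi\ne0$. Under (ii), any unstable root will do, because $\mathcal L_z1=-(1+k)/z$. Under (i), we take $z=z_j$ from \eqref{eq:roots} with $j$ large. Then $|e^{z\tau}|=|bz+k|/|z+1|>b$, because $k>b$ and $\operatorname{Re}z>0$. Two integrations by parts and the Riemann--Lebesgue lemma give $z_j\mathcal L_{z_j}\phi\to-\J\ne0$. This proves the claim.

The operator $\mathcal M+b$ is compact, so the spectrum of $\mathcal M$ can accumulate only at $-b$. Choose $\max\{1,b\}<r_1<r_2<r_3<|e^{z\tau}|$ such that no point of the spectrum has modulus in $[r_1,r_3]$. We obtain an invariant splitting $C[-\tau,0]=E_+\oplus E_-$ and an equivalent norm $|\cdot|$ such that $|\mathcal Mu|\ge r_3|u|$ on $E_+$ and $|\mathcal Mv|\le r_1|v|$ on $E_-$. The identity $\mathcal L_z\mathcal M^n=e^{nz\tau}\mathcal L_z$ forces $\mathcal L_z$ to vanish on $E_-$. Hence $\phi\notin E_-$.

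Write $x_n=u_n+v_n$ according to the splitting. There are $M_1,M_2\ge1$, independent of $\eps$, such that
\begin{equation}\label{eq:cone}
|v_n|\le M_1|u_n|,\qquad \pi_n\le M_2|u_n|
\end{equation}
holds at $n=0$. Since $r_2>b$, we may enlarge $M_2$ so that \eqref{eq:map} and \eqref{eq:cone} imply $\pi_{n+1}\le r_2M_2|u_n|$. If \eqref{eq:cone} holds and $|u_n|\le\eta$, then \eqref{eq:map} also gives
\[
|u_{n+1}|\ge(r_3-C\eta^2)|u_n|\ge r_2|u_n|,\qquad |v_{n+1}|\le(r_1M_1+C\eta^2)|u_n|\le r_2M_1|u_n|,
\]
provided that $\eta$ is a small constant independent of $\eps$. Thus \eqref{eq:cone} persists, and $|u_n|$ grows geometrically until it exceeds $\eta$. At that step $\|x_n\|_\infty\ge\eta/C$.
\end{proof}

We can now describe the whole range of delays for which no weight stabilizes the equilibrium. Here $\Delta_{cr}(\delta)$ denotes the first critical delay of \cite{nprw}.

\begin{corollary}\label{cor:all}
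Let $N=2$, $\lambda\theta>2\mu$, $\Delta>\Delta_{cr}(\delta_{max})$ and $\delta\ge0$. The queues stay balanced for the constant shape if and only if $\delta>1/\mu$.
\end{corollary}
\begin{proof}
Here $k>1$. Theorem \ref{thm:main} covers $b>k$, and Theorem \ref{thm:sharp}(i) covers $1<b\le k$. By \cite[Section 2.1]{nprw}, Equation \eqref{eq:char} has an unstable root when $b=1<k$, and also when $b<1$ and $\Delta>\Delta_{cr}(\delta)$. So Theorem \ref{thm:sharp}(ii) covers $b\le1$.
\end{proof}

\subsection{Limits of the Balancing Effect}\label{sec:limits}
Theorem \ref{thm:main} does not assert Lyapunov stability, and its genericity condition cannot be dropped. To see this, let $b>\max\{1,k\}$ and choose a root $z=z_j$ with $\tau\operatorname{Im}z>\pi$ such that $r_0=|e^{z\tau}|$ satisfies $r_0^3>b$. The shape $\phi=\operatorname{Re}e^{zt}$ has $\J=0$, and $P=\operatorname{Re}[(z+1)e^{zt}]$. Lemma \ref{lem:compare} with $\tilde f=\eps P$ gives $\|p^\eps-\eps P\|_n\le C(\eps r_0^n)^3$. By \eqref{eq:K},
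\[
\sup_{t\ge0}|x^\eps(t)|\ge\eps r_0^n-C(\eps r_0^n)^3\qquad\text{for every }n.
\]
Taking $\eps r_0^n$ comparable to a small constant shows that the queues do not stay balanced.

The restriction to two queues is also necessary. With more queues the choice function is no longer odd, and its quadratic term gives the rapid oscillation a nonzero mean.

\begin{proposition}\label{prop:N}
Let $N\ge3$ and $\delta>\max\{N/(\lambda\theta),1/\mu\}$. Start Equation \eqref{eq:q} from constant histories with $q_2=\dots=q_N$ and $q_1-q_2=\eps\lambda/\mu$. Then $\liminf_{\eps\to0}\sup_{t\ge0}|q_1(t)-q_2(t)|>0$.
\end{proposition}
\begin{proof}
The proof is given in Appendix \ref{app:N}.
\end{proof}

\section{A Stochastic Queue with Measured Velocity}\label{sec:stoch}
An actual queue moves by jumps, so its velocity has to be estimated from counts, and the estimate is noisy. In this section we show that the balancing effect does not depend on having an exact derivative.

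We keep the time unit $1/\mu$. Customers arrive as a Poisson process of rate $V$, where $V$ is a large even integer, and their service times are independent exponentials with mean one. The queue lengths start at $Q_1(0)=Q_2(0)=V/2$, and we put $x=(Q_1-Q_2)/V$. This is the usual fluid scaling, with $q_i=\lambda Q_i/(\mu V)$.

The manager records the queue lengths at intervals of length
\[
h=\tau/m,\qquad m=\lceil V^\alpha\rceil,\qquad 0<\alpha<1 .
\]
Each window $I_j=[jh,(j+1)h)$ is thus short but contains many arrivals. A customer who arrives during $I_j$ joins the first queue with probability $(1+p_j)/2$, where $p_j=0$ for $j<m$ and
\begin{equation}\label{eq:slot}
p_{j+m}=-\tanh\Big(k\,x(jh)+b\,\frac{x((j+1)h)-x(jh)}{h}\Big).
\end{equation}
This is the MNL rule of Equation \eqref{eq:q} with a difference quotient in place of the velocity. We write $p(t)=p_j$ on $I_j$.

\begin{theorem}\label{thm:stoch}
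Suppose $\delta>2/(\lambda\theta)$ and $\delta\ge1/\mu$. For every $\Delta>0$ and $\alpha\in(0,1)$, there is $c>0$ such that
\[
\lim_{V\to\infty}\Prob\Big(|Q_1(t)-Q_2(t)|\le V^{1-c}\ \text{ for all }\ 0\le t\le\exp(V^c)\Big)=1 .
\]
\end{theorem}
\begin{proof}
Let $\sigma=(Vh)^{-1/2}$, which is the size of the noise in the measured velocity, and let $\rho=\sqrt h+\sqrt\sigma$. Both decay as powers of $V$. Put $\nn f_n=(\E\|f\|_n^2)^{1/2}$. In Steps 1 to 3 we take $n\le\log_bV$, and $\lesssim$ denotes an inequality up to a factor $C(\log V)^C$.

\paragraph{Step 1: Isolating the noise.} There are four types of events, namely an arrival at or a departure from either queue. Their rates are $V\nu_l$, where
\[
(\nu_1,\dots,\nu_4)=\Big(\frac{1+p}2,\frac{1-p}2,\frac{Q_1}V,\frac{Q_2}V\Big).
\]
We generate them from four independent Poisson random measures of intensity $V\,dt\,du$ on $[0,\infty)^2$, accepting the points with $u\le\nu_l(t-)$. With $S=(Q_1+Q_2)/V-1$, we have
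\[
dx=(p-x)\,dt+dM,\qquad dS=-S\,dt+dM' .
\]
The martingales $M$ and $M'$ have jumps of size $1/V$, and their predictable variations grow at rate $(2+S)/V$. Note that $\E S=0$. Hence $x=Kp+Z$, where $Z(t)=\int_0^te^{-(t-s)}dM(s)$, and both $\E Z^2$ and $\E S^2$ are at most $1/V=h\sigma^2$.

Let $M^0$ be built like $M$ from the same Poisson measures, but with every $\nu_l$ replaced by $1/2$. Let $\hat\zeta$ and $\zeta$ be the step functions whose values on $I_j$ are the increments of $M/h$ and $M^0/h$ over $I_j$. Then $\E\hat\zeta^2=2\sigma^2$. The values of $\zeta$ on different windows are independent, and each is $\sigma^2$ times the difference of two independent Poisson variables with mean $\sigma^{-2}$. Since $\sum_l|\nu_l-\frac12|\le|p|+|x|+|S|$, the martingale isometry gives
\begin{equation}\label{eq:noise}
\nn{\hat\zeta-\zeta}_n^2\le\sigma^2\,\E\int_0^{(n+1)\tau}\big(|p|+|x|+|S|\big).
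\end{equation}
Let $\bar x_j$ be the average of $x$ over $I_j$. The difference quotient in \eqref{eq:slot} equals $p_j-\bar x_j+\hat\zeta(jh)$. Thus
\begin{equation}\label{eq:ps}
p=\tanh\big(-(b\hat\zeta+e)(\cdot-\tau)-Ap\big),
\end{equation}
where $e(t)=k\big(x(jh)-Kp(t)\big)-b\big(\bar x_j-Kp(t)\big)$ on $I_j$. The oscillation of $Kp$ on $I_j$ is at most $\int_{I_j}|p-Kp|$, so
\[
\nn e_n\le Ch\nn p_n+C\sigma\sqrt{(n+1)h}.
\]
By \eqref{eq:ps} and Lemma \ref{lem:compare}, $\nn p_n\le(b+Ch)\nn p_{n-1}+C\sigma\sqrt n$. Since $nh\to0$, this gives $\nn p_n\lesssim\sigma b^n$. Substituting into the last display and into \eqref{eq:noise}, we obtain
\begin{equation}\label{eq:errs}
\nn e_n+\nn{\hat\zeta-\zeta}_n\lesssim\rho\,\sigma b^n .
\end{equation}

\paragraph{Step 2: Comparison with independent chains.} Define $\tilde p=0$ on $[0,\tau)$ and
\[
\tilde p(t+\tau)=-T\big(\tilde p(t)+\zeta(t)\big).
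\]
The windows in each residue class modulo $m$ carry one Markov chain. These $m$ chains are independent, and each is symmetric in law. For $t<(n+1)\tau$ we have $\E\tilde p(t)^2\le C(\sigma b^n)^2$. Hence $K\tilde p(t)$ is a sum of $m$ independent centered variables, each with standard deviation at most $C(n+1)h\sigma b^n$. It follows that $\nn{K\tilde p}_n\lesssim\sqrt h\,\sigma b^n$.

Both $p$ and $\tilde p$ solve the equation of Lemma \ref{lem:compare} with $F_0=-b\zeta(\cdot-\tau)$. Their residuals are bounded by $(b|\hat\zeta-\zeta|+|e|)(\cdot-\tau)$ and $g|K\tilde p|(\cdot-\tau)$, respectively. That lemma, \eqref{eq:errs} and \eqref{eq:K} give
\begin{equation}\label{eq:close}
\nn{p-\tilde p}_n+\nn{Kp}_n\lesssim\rho\,\sigma b^n .
\end{equation}

\paragraph{Step 3: Saturation.} Let $n$ be the first index with $\sigma b^n\ge\rho^{-1/2}$, and put $R=\sigma b^n$. Let $n_1$ be the first index with $b^{n_1}\ge\sigma^{-1/2}$. For large $V$ we have $n_1\le n\le\log_bV$ and $R\le b\rho^{-1/2}$.

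Fix $s\in[0,\tau)$, and put $u_i=(-1)^i\tilde p(i\tau+s)$ and $\zeta_i=(-1)^i\zeta(i\tau+s)$. Then $u_{i+1}=T(u_i+\zeta_i)$. Define the linear chain by $Y_0=0$ and $Y_{i+1}=b(Y_i+\zeta_i)$. Since $\E|\zeta_i|^3\le C\sigma^3$, the third absolute moments of $u_i$ and $Y_i$ are at most $C(\sigma b^i)^3$. The inequality
\[
|u_{i+1}-Y_{i+1}|\le b|u_i-Y_i|+b^3|u_i+\zeta_i|^3/3
\]
and Lemma \ref{lem:Phi} then give $\E|u_{n_1}-\Phi(Y_{n_1})|\le C(\sigma b^{n_1})^3\le C\sigma^{3/2}$.

After step $n_1$, we compare $u_i$ with the iterates of $\Phi(Y_{n_1})$ under $T$. With $Y=Y_{n_1}/(\sigma b^{n_1})$, this gives
\[
\E|u_n-\Phi(RY)|\le Cb^{\,n-n_1}(\sigma^{3/2}+\sigma)\le C\sqrt\sigma\,R\le C\rho^{1/2}.
\]
The variable $Y$ is the sum of $\zeta_0/\sigma$ and an independent term. The variable $\zeta_0/\sigma$ takes values in $\sigma\mathbb Z$, and its atoms have mass at most $C\sigma$. Hence $\Prob(|Y|\le R^{-1/2})\le C(R^{-1/2}+\sigma)$, and Lemma \ref{lem:Phi} yields
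\[
\E\big||u_n|-a\big|\le C\big(\rho^{1/2}+R^{-1/2}+\sigma+R^{-\beta/2}\big).
\]
This bound and the right side of \eqref{eq:close} both decay as powers of $V$. Also $Kp$ is $2$-Lipschitz and vanishes at $0$, so $|Kp(t)|^3\le6\|Kp\|_n^2$ for $t\le(n+1)\tau$. By Markov's inequality, if $c_1>0$ is small enough and $\eta=V^{-c_1}$, then with probability tending to one
\begin{equation}\label{eq:entrys}
\sup_{t\le(n+1)\tau}|Kp(t)|\le\frac\eta2,\qquad \int_{n\tau}^{(n+1)\tau}\big||p|-a\big|\le\eta^2 .
\end{equation}
We also require $c_1<\alpha$ and $4c_1<1-\alpha$.

\paragraph{Step 4: Long times.} Take $0<c<\min\{c_1,1-\alpha-4c_1\}$, and stop $M$ and $M'$ when $S$ first exceeds $1$. We use Bernstein's inequality \cite[Lemma 2.1]{geer}. It states that a martingale started at zero, with jumps bounded by $d$ and predictable variation bounded by $v$, reaches modulus $y$ with probability at most $2\exp(-y^2/(2v+2dy))$. On a single window we take $d=1/V$, $v=3h/V$ and $y=\eta^2h$, which gives the bound $2\exp(-\eta^2Vh/8)$.

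By a union bound, with probability tending to one neither stopped martingale moves by $\eta^2h$ from its value at the start of any window up to time $\exp(V^c)+2$. On this event, integration by parts on each window gives $|S|+|Z|\le C\eta^2$ up to and including the stopping time. So the stopping never occurs within this horizon. Furthermore $|\hat\zeta|\le\eta^2$ and $|e|\le C(h+\eta^2)$, and these bounds are $o(\eta)$.

Now \eqref{eq:entrys} gives $|x|\le\eta$ up to time $(n+1)\tau$. Move the time origin to $n\tau$. The first error in \eqref{eq:approx} becomes $|Z(n\tau+t)+e^{-t}Kp(n\tau)|\le\eta$, and the second is $o(\eta)$ by \eqref{eq:ps}. Theorem \ref{thm:trap} therefore gives $|x|\le C\eta\le V^{-c}$ up to time $\exp(V^c)$.
\end{proof}

Unlike Theorem \ref{thm:main}, this result includes the weight $\delta=1/\mu$. Counting noise is already rapid and unbiased, so the dynamics only have to preserve these properties.

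\section{Conclusion}\label{sec:concl}
For two queues, linear stability and balanced queue lengths are different objectives. Linear stability rules out every weight above $2/(\lambda\theta)$, and when $\lambda\theta>2\mu$ it can be achieved only for bounded delays. Weights above both $2/(\lambda\theta)$ and $1/\mu$ give up the equilibrium but keep a generic small imbalance small for every delay. Customers then sort themselves into short batches that favor one queue or the other, and the batches offset each other.

Our results are local. They say nothing about large initial imbalances, and how small the imbalance must be depends on the delay and the other parameters. Theorem \ref{thm:main} also gives no rate. We expect its convergence to be slow, since the frequency at saturation is only of order $\sqrt{\log(1/\eps)}$. In the stochastic system, the relative imbalance decays as a power of the system size.

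Two questions remain open. Proposition \ref{prop:N} uses a perturbation that singles out one queue, so it does not decide whether counting noise, which treats all queues alike, can balance three or more. It would also be useful to know whether a large imbalance between two stochastic queues is eventually removed when $\delta>1/\mu$.

\section{Appendix}
\subsection{Oscillation of the Linearized Solution}\label{app:linear}
\begin{proof}[Proof of Proposition \ref{prop:linear}]
Let $\gamma=g/b\in(0,1)$, and let $L_m$ be the $m$-th Laguerre polynomial. Put $\ell_m(t)=e^{-t}L_m(\gamma t)$ for $t\ge0$ and $\ell_m(t)=0$ for $t<0$. Since $K^j\ell_0=e^{-t}t^j/j!$, the binomial theorem gives $(I-\gamma K)^m\ell_0=\ell_m$. Hence the solution of $\Psi=\ell_0-A\Psi$ is
\[
\Psi(t)=\sum_{m\ge0}(-b)^m\ell_m(t-m\tau).
\]
We use two classical formulas \cite[Theorems 5.4 and 8.22.1]{szego}. For each $y>0$,
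\begin{align*}
e^{-y}L_m(y)&=\frac1{m!}\int_0^\infty e^{-u}u^mJ_0(2\sqrt{uy})\,du,\\
L_m(y)&=\pi^{-1/2}e^{y/2}(my)^{-1/4}\cos\big(2\sqrt{my}-\pi/4\big)+O(m^{-3/4})\qquad(m\to\infty).
\end{align*}
The Bessel function satisfies $|J_0(v)|\le\min\{1,v^{-1/2}\}$ for $v>0$. Since $\gamma<1$, the first formula gives
\begin{equation}\label{eq:ell}
|\ell_m(t)|\le1,\qquad |\ell_m(t)|\le C\big((m+n_0)t\big)^{-1/4}\qquad(t>0).
\end{equation}

\paragraph{Step 1: The fundamental solution.} For $0<s<\tau$, put
\[
\Psi_n(s)=\frac{(-1)^n\Psi(n\tau+s)}{G_n}=\sum_{j=0}^n(-b)^{-j}(n+n_0)^{1/4}\ell_{n-j}(s+j\tau).
\]
We have $n+n_0\le(j+1)(n-j+n_0)$ and $s+j\tau\ge(j+1)s$. So by \eqref{eq:ell}, the $j$-th term is bounded by $Cb^{-j}s^{-1/4}$. Thus $|\Psi_n(s)|\le Cs^{-1/4}$, and we may apply the second formula term by term. For a sequence of angles $\psi=(\psi_j)_{j\ge0}$, define
\[
W(s,\psi)=\sum_{j\ge0}\frac{(-b)^{-j}e^{-(1-\gamma/2)(s+j\tau)}}{\sqrt\pi\,\big(\gamma(s+j\tau)\big)^{1/4}}\cos(\psi_j-\pi/4),\qquad \psi^n_j(s)=2\sqrt{\gamma n(s+j\tau)} .
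\]
Since $\sqrt n-\sqrt{n-j}\to0$ for fixed $j$, both $\Psi_n(s)$ and $\Psi_{n-1}(s)$ equal $W(s,\psi^n(s))+o(1)$ for each $s$. By the Riemann--Lebesgue lemma and dominated convergence, $\int_0^\tau f\Psi_n\to0$ for every bounded measurable $f$.

\paragraph{Step 2: A general shape.} Let $w=\dot F+F$ on $(0,\tau)$, which is bounded because $\phi\in C^2$. The jumps of $F$ at $0$ and at $\tau$ are
\[
c_0=-k\phi(-\tau)-b\dot\phi(-\tau),\qquad c_1=b\big(\phi(0)+\dot\phi(0)\big),
\]
and $\dot F+F=0$ after time $\tau$. Therefore
\[
F=c_0\ell_0+c_1\ell_0(\cdot-\tau)+\int_0^\tau w(u)\ell_0(\cdot-u)\,du,
\]
and $P$ is given by the same expression with $\Psi$ in place of $\ell_0$. For $n\ge1$ this reads
\[
U_n(s)=c_0\Psi_n(s)+\int_0^sw(s-v)\Psi_n(v)\,dv-\frac{G_{n-1}}{G_n}\Big(c_1\Psi_{n-1}(s)+\int_s^\tau w(s+\tau-v)\Psi_{n-1}(v)\,dv\Big).
\]
Since $U_0$ is bounded, part (a) follows. Both integrals tend to zero, $G_{n-1}/G_n\to1/b$, and $c_0-c_1/b=-\J$. Hence for each $s$,
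\begin{equation}\label{eq:UW}
U_n(s)=-\J\,W(s,\psi^n(s))+o(1).
\end{equation}

\paragraph{Step 3: Equidistribution of the phases.} Let $\Theta(s)=\sum_jm_j\sqrt{s+j\tau}$ be a finite sum with integer coefficients, and let $j_0$ be the first index with $m_{j_0}\ne0$. The function $\Theta$ is analytic for $s>-j_0\tau$, and $\Theta'$ is unbounded as $s\downarrow-j_0\tau$. So $\Theta'$ has only isolated zeros. Changing variables between them, the Riemann--Lebesgue lemma gives
\[
\int_0^\tau f(s)\exp\big(2i\sqrt{\gamma n}\,\Theta(s)\big)\,ds\to0
\]
for every bounded measurable $f$.

Now let $s$ be uniform on $(0,\tau)$. By Weyl's criterion, $(s,\psi^n(s)\bmod2\pi)$ converges in distribution to $(s,\psi)$, where the $\psi_j$ are uniform angles, independent of each other and of $s$. The function $W$ is continuous in the product topology. Thus \eqref{eq:UW} shows that $(s,U_n(s))$ converges in distribution to $(s,U)$, where $U=-\J\,W(s,\psi)$.

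Given $s$, the first summand of $W$ has no atoms and is independent of the others. Since $\J\ne0$, this proves (c). Adding $\pi$ to every $\psi_j$ reverses the sign of $W$, so the law of $U$ given $s$ is symmetric. With the uniform integrability supplied by (a), we conclude that $\int_0^{s_0}H(U_n)\to0$ for each $s_0$ and each odd $1$-Lipschitz $H$.

It remains to make this convergence uniform. By (a), the interval $(0,s_1)$ contributes at most $Cs_1^{3/4}$. On $[s_1,\tau)$ the functions $U_n$ take values in one bounded interval, on which the admissible $H$ form a compact family by the Arzel\`a--Ascoli theorem. Approximating $H$ and $s_0$ by finite nets, and then letting $s_1\to0$, proves (b).
\end{proof}

\subsection{Three or More Queues}\label{app:N}
\begin{proof}[Proof of Proposition \ref{prop:N}]
The equalities $q_2=\dots=q_N$ persist for all time. With the notation of Section \ref{sec:model} and $\phi\equiv1$, Equation \eqref{eq:p} is replaced by $p=y+\mathcal N(y)$, where
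\[
y=-(kx+b\dot x)(\cdot-\tau)=\eps F-Ap,\qquad \mathcal N(y)=\frac{e^{Ny}-1}{e^{Ny}+N-1}-y=\frac{N-2}2y^2+O(y^3).
\]
The linearization is unchanged, so Proposition \ref{prop:linear} applies, and
\[
y-\eps P=\sum_{m\ge1}(-A)^m\mathcal N(y).
\]
We have $(I-\gamma K)^mf=f-\gamma\sum_{j<m}\ell_j*f$. By \eqref{eq:ell}, for $t\ge m\tau$,
\begin{equation}\label{eq:Am}
|A^mf(t)|\le b^m\Big(|f(t-m\tau)|+m\int_0^{t-m\tau}|f|\Big).
\end{equation}
Write $y_n(s)=y(n\tau+s)$, $R_n=\eps G_n$ and $d_n(s)=R_ns^{-1/4}$, and choose $C_0$ with $|U_n(s)|\le C_0s^{-1/4}$. We claim that there are $\vartheta,R_*>0$, independent of $\eps$, such that
\begin{equation}\label{eq:boot}
|y_n(s)|\le2C_0d_n(s)\qquad\text{whenever }R_n\le R_*\text{ and }d_n(s)\le\vartheta .
\end{equation}
This holds for $n=0$. Suppose it holds for all $j<n$, and that $R_n\le R_*$. Since $|p|\le1$, the function $y$ is bounded. So $|y_j|\le M_\vartheta d_j$ on all of $(0,\tau)$, for a constant $M_\vartheta$ independent of $j$ and $\eps$. If $d_n(s)\le\vartheta$, then $d_j(s)\le\vartheta$ for all $j<n$. We use \eqref{eq:boot} for the first term of \eqref{eq:Am}, and the bound $M_\vartheta d_j$ for the integral. Summing over $m$ with \eqref{eq:G} gives
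\begin{equation}\label{eq:quad}
|y_n(s)-(-1)^nR_nU_n(s)|\le Cd_n(s)^2+CM_\vartheta^2R_n^2,
\end{equation}
with $C$ independent of $\vartheta$. The right side is at most $C_0d_n(s)$ if we choose first $\vartheta$ and then $R_*$ small. This proves \eqref{eq:boot} and \eqref{eq:quad}, and also $|y_n|\le M_\vartheta d_n$.

Now use \eqref{eq:quad} on $[s_1,\tau)$ and the bound $M_\vartheta d_n$ on $(0,s_1)$, with $s_1$ arbitrarily small. We obtain
\[
R_n^{-2}\int_0^\tau\mathcal N(y_n)=\frac{N-2}2\int_0^\tau U_n^2+o(1)\qquad\text{as }R_n\to0,
\]
uniformly in $n$. By Proposition \ref{prop:linear}(c), $\liminf_n\int_0^\tau U_n^2>0$. Fix a small $R>0$ and choose $n=n(\eps)$ with $R/b<R_n\le R$. Then $\int_0^\tau\mathcal N(y_n)$ is bounded below by a positive constant for all small $\eps$. On the other hand,
\[
\mathcal N(y)=p-y=\dot x+x+(kx+b\dot x)(\cdot-\tau),
\]
so this integral is at most $C\sup_{t\ge0}|x(t)|$.
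\end{proof}

\end{document}
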